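# How Much Can Pooling Save? Sharp Iteration Bounds for Distribution Cuts with Lipschitz Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal methods for distributionally robust optimization (DRO) tighten a master problem with adversarial distributions. The BiCS framework of Tian and Zeng pools their supports and reoptimizes the weights, which gives a stronger relaxation than keeping each distribution as a fixed cut. We determine how many iterations this saves in the worst case. We assume Lipschitz data, a compact $d$-dimensional sample space, and $T$ strictly feasible moment inequalities, with $d$ and $T$ fixed and the number of decision variables unrestricted.

At tolerance $\epsilon$, fixed cuts from basic distributions need $\Theta(\epsilon^{-d(T+1)})$ iterations. With the $\epsilon/2$-accurate oracle and the arbitrary feasible initial pool that BiCS permits, pooled cuts need the same order. With an exact oracle they need $\Theta(\epsilon^{-dT})$. Both lower bounds for pooling hold for problems that are linear in continuous decisions and have unique master solutions. The order drops to $\Theta(\epsilon^{-d})$ when the initial pool is strictly feasible with a fixed margin.

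## 1 Introduction

A decomposition algorithm must decide what to remember from each subproblem. In DRO with moment information, the subproblem returns a finitely supported distribution, and the master problem can use it in three ways. A *fixed* cut keeps the distribution unchanged. A *blockwise* cut keeps its support and lets the weights vary. A *pooled* cut lets the weights vary over the union of all supports found so far.

Pooling is the central device of the Bilevel Cutting Set (BiCS) framework of Tian and Zeng [13]. They prove finite termination [13, Theorem 4] and show that, for a common history, pooled cuts dominate blockwise cuts, which dominate fixed cuts [13, Proposition 7]. Neither result bounds the number of iterations. A count of parameters suggests a large gain. A distribution with $T+1$ atoms in $\mathbb R^d$ has $d(T+1)$ location parameters, whereas a pool only has to cover a set of dimension $d$.

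This paper (i) shows that the suggested gain fails in the worst case for BiCS as specified; (ii) proves matching upper and lower bounds for all three cuts; and (iii) identifies two small changes, either of which secures the full gain. The results concern Lipschitz data on compact sample spaces and strictly feasible moment inequalities.

Section 2 discusses earlier work. Section 3 gives the model and the main theorem. Sections 4 and 5 prove the lower and upper bounds. Section 6 treats mean constraints, small feasibility margins, and scenario reduction. Section 7 concludes.

## 2 Review of Related Research

### 2.1 Primal Solution Schemes

Fixed distribution cuts appear in Mehrotra and Papp [10] and in Xu, Liu and Sun [14]. Luo and Mehrotra [8] generate single scenarios for a semi-infinite reformulation. Lu and Zeng [7] develop primal oracles for two-stage DRO, which [13] adapts to the single-stage setting. The three-way classification of cuts is taken from [13]. See [4] for a survey of numerical methods.

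### 2.2 Existing Complexity Bounds

For constraints that are Lipschitz in $n$ bounded decision variables, the packing argument of Mutapcic and Boyd [11] gives $O(\epsilon^{-n})$ iterations. That argument does not distinguish between the three cuts. Zeng and Zhao [15] compare scenario generation with Benders cuts in two-stage robust optimization through upper bounds that count extreme points. Liu, Pichler and Xu [6] bound discretization errors for moment problems under Slater conditions. Our $O(\epsilon^{-d})$ bound from a strictly feasible pool is a routine combination of such stability with packing, and we do not claim it as a new idea.

Lower bounds exponential in the decision or state dimension are known for Kelley's method [12, Section 3.3] and for distributionally robust dual dynamic programming [16]. Chen, Fattahi and Shafiee [2] bound the support size of least-favorable distributions under transport ambiguity. To our knowledge, no earlier result determines the iteration complexity of pooled cuts or their advantage over fixed cuts.

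### 2.3 Contributions

The main contribution is a family of instances on which the pool covers the relevant locations early, yet its points cannot be recombined usefully. The moment values of new atoms grow geometrically, so old atoms are too small to balance them. Nesting this effect across the moment constraints produces a counter with $T+1$ digits. Counters built from separated scales are familiar from Klee and Minty [3]. Here the scales govern which distributions a pool can support.

We also prove matching upper bounds. The most delicate one shows that an exact oracle removes precisely one digit from the counter.

## 3 Standard DRO and Its Distribution Cuts

### 3.1 Formulation

We write $[T]=\{1,\dots,T\}$. The norm $\|\cdot\|$ is the maximum norm, $e_t$ is a unit vector, $\mathbf 1$ is the all-ones vector, and $\delta_a$ is a Dirac measure. Right-hand sides are absorbed into the loss $f$ and the moment map $g=(g_1,\dots,g_T)$. For a compact subset $S$ of the sample space $\mathcal A$, define

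$$
\mathcal P(S)=\{P\text{ on }S:\ \mathbb E_Pg\le0\},\qquad
\phi(x,S)=\max_{P\in\mathcal P(S)}\mathbb E_Pf(a,x).
$$

The problem is

$$
\min\{c^\top x:\ x\in\mathcal X,\ \phi(x,\mathcal A)\le0\}.\tag{1}
$$

We treat one DRO constraint. With several constraints, our upper bounds apply to the updates of each one separately.

**Definition 1.** The *margin* of $S$ is
$$\operatorname{mar}(S)=\max\{\tau:\ \mathbb E_Pg\le-\tau\mathbf 1\text{ for some distribution }P\text{ on }S\}.$$
The *entries* of a finitely supported $P\in\mathcal P(\mathcal A)$ are its positive weights and the positive components of its slack $w(P)=-\mathbb E_Pg$. We call $P$ *basic* if it has at most $T+1$ entries.

Every vertex solution of a linear program over $\mathcal P(S)$, with $S$ finite, is basic.

**Assumption 1.** The integers $d,T\ge1$ and the number $\bar\sigma\in(0,1/2]$ are fixed.

1. The set $\mathcal A\subseteq[0,1]^d$ is compact, and $\operatorname{mar}(\mathcal A)\ge\bar\sigma$.
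2. Each $g_t:\mathcal A\to[-1,1]$ and each $f(\cdot,x)$ is $1$-Lipschitz.
3. The set $\mathcal X$ is compact, $f$ is jointly continuous, and (1) is feasible.

**Algorithm 1 (distribution cuts).** The inputs are a tolerance $\epsilon\in(0,1/2]$, an oracle accuracy $\eta\in[0,\epsilon/2]$, a finite initial pool $A_0=S_0\subseteq\mathcal A$, and some $P_0\in\mathcal P(A_0)$. For $k=1,2,\dots$, do the following.

- **Step 1.** Let $x^k$ minimize $c^\top x$ over $\mathcal X$ subject to $\mathbb E_Qf(a,x)\le0$ for all $Q\in\mathcal Q_{k-1}$. Put $h_k=f(\cdot,x^k)$.
- **Step 2.** Obtain a finitely supported $P_k\in\mathcal P(\mathcal A)$ with $\mathbb E_{P_k}h_k\ge\phi(x^k,\mathcal A)-\eta$.
- **Step 3.** Stop if $\mathbb E_{P_k}h_k\le\epsilon/2$. Otherwise perform an *update*: set $S_k=\operatorname{supp}P_k$ and $A_k=A_{k-1}\cup S_k$.

The three cuts correspond to

$$
\mathcal Q_k^{\rm fix}=\{P_0,\dots,P_k\},\qquad
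\mathcal Q_k^{\rm blk}=\bigcup_{j=0}^k\mathcal P(S_j),\qquad
\mathcal Q_k^{\rm pool}=\mathcal P(A_k).
$$

For fixed cuts only, we require the oracle to return basic distributions. Pooled cuts with $\eta=\epsilon/2$ give BiCS [13, Algorithm 1]. A *run* is any sequence of choices consistent with these rules.

### 3.2 Main Result

**Theorem 1.** As $\epsilon\to0$, the largest number of updates, over all instances satisfying Assumption 1 and all runs, has the following order.

| | Cuts | Initial pool | Oracle accuracy | Updates |
|---|---|---|---|---|
| (i) | fixed or blockwise | margin $\ge0$, or margin $\ge\bar\sigma$ | $0\le\eta\le\epsilon/2$ | $\Theta(\epsilon^{-d(T+1)})$ |
| (ii) | pooled | margin $\ge0$ | $\eta=\lambda\epsilon$, fixed $\lambda\in(0,\frac12]$ | $\Theta(\epsilon^{-d(T+1)})$ |
| (iii) | pooled | margin $\ge0$ | $0\le\eta\le\epsilon^2$ | $\Theta(\epsilon^{-dT})$ |
| (iv) | pooled | margin $\ge\bar\sigma$ | $0\le\eta\le\epsilon/2$ | $\Theta(\epsilon^{-d})$ |

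The constants depend only on $d$, $T$, $\bar\sigma$ and $\lambda$. The lower bounds in (ii) and (iii) hold with $\mathcal A=[0,1]^d$, with $\mathcal X$ a simplex, with $f$ linear in $x$, and with a unique master solution in every iteration. In (iii), the worst-case distribution is also unique in every update.

*Proof.* The lower bounds are Propositions 3–5. The upper bounds are Propositions 7–9. ∎

**Remark 1.** The hard instances, including their numbers of decision variables, depend on $\epsilon$. They satisfy the hypotheses of [13, Theorem 4], and their sample spaces have margin at least $1/2$. The difficulty in (ii) and (iii) comes from the small margin of the *pool*.

## 4 Lower Bounds

We use McShane's extension theorem [9]. An $L$-Lipschitz real function $F$ on a finite set $Y$ has the $L$-Lipschitz extension

$$
a\mapsto\min_{y\in Y}\{F(y)+L\|a-y\|\}.\tag{2}
$$

Truncation at constant levels preserves the Lipschitz constant.

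Each instance has $\mathcal A=[0,1]^d$ and is specified by $1$-Lipschitz losses $h_1,\dots,h_R$. We put $h_{R+1}=0$ and $f(a,x)=\sum_jx_jh_j(a)$. The set $\mathcal X$ is the unit simplex in $\mathbb R^{R+1}$ or its vertex set, so $e_{R+1}$ is always feasible. The runs will have $x^k=e_k$, which agrees with the notation of Algorithm 1.

### 4.1 A Counter Built from Moment Scales

Take $\lambda=1/2$ unless another value is specified, and set

$$
W=3(T+1)/\lambda,\qquad M=2W\ge12(T+1),\qquad \rho=TM\epsilon.
$$

The cube $[0,1/4]^d$ contains $\lfloor1/(12\rho)\rfloor^d$ boxes of side $\rho$ at mutual distance at least $2\rho$. For small $\epsilon$, select distinct boxes $B_o$, $B_*$ and $B_{t,i}$ for $t\in[T+1]$ and $i\in[N]$, where $N=\Theta(\epsilon^{-d})$ and $N\le\epsilon^{-d}$.

Let $m\in\{T,T+1\}$, let $H\in[N^{m-1}]$, and put $R=NH$. We use $H=N^{m-1}$, so that $R=N^m$, except in Section 6.2. Let $v^1<\dots<v^R$ be the first $R$ words of $[N]^m$ in lexicographic order. A *prefix* is a nonempty initial segment of one of these words. We write $v|t$ for the first $t$ letters of $v$, and $u^-$ for $u$ without its last letter.

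Put $\nu=\epsilon/(2R)$, and choose the following points:

- a point $a_u\in B_{t,u_t}$ for every prefix $u$, where $t$ is the length $|u|$;
- *markers* $y_1,\dots,y_R\in B_*$;
- a starting point $o\in B_o$.

Let $Y$ be the set of all these points. No box contains more than $R$ of them, so we can place them at mutual distance at least $2\nu$.

Fix $s>0$ with

$$
sM^H\le\nu.\tag{3}
$$

If a prefix $u$ is the $j$th word of length $t<m$, put $s_u=sM^j$. Here $j\le H$, so $sM\le s_u\le\nu$. For every prefix $u$ of length $t$, define

$$
z_u=s_ue_t-s_{u^-}e_{t-1}\in\mathbb R^T,
$$

omitting the first term if $t=m$ and the second if $t=1$. Along each full word these vectors telescope:

$$
\sum_{t=1}^m z_{v|t}=0.\tag{4}
$$

Both constructions below have $|g_t|\le\nu$ on $Y$, so $g$ is $1$-Lipschitz there. We set $g(\mathbf 1)=-\frac12\mathbf 1$, which keeps this property because $\mathbf 1$ is at distance at least $3/4$ from $Y$. We then extend each $g_t$ by (2) and truncate it to $[-1,1]$. This gives $\operatorname{mar}(\mathcal A)\ge1/2$.

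At step $k\le R$, write $v=v^k$. Call the boxes $B_{t,v_t}$, $t\in[m]$, *active*. Call a prefix *old* if it is a prefix of some $v^j$ with $j<k$. Define the linear functional

$$
\ell_k(z)=\sum_{t<m}\frac{z_t}{s_{v|t}},
$$

whose coefficients are nonnegative.

**Proposition 2.** Let $u$ be old at step $k$.

1. We have $\ell_k(z_u)\ge-1$.
2. If $a_u$ lies in an active box and $|u|=1$, then $\ell_k(z_u)=1$.
3. If $a_u$ lies in an active box and $|u|\ge2$, then $\ell_k(z_u)\ge-1/M$.

*Proof.* Let $t=|u|$. Since $u$ is old, $u\le v|t$ and $u\ne v$. The only possible negative term of $\ell_k(z_u)$ is $-s_{u^-}/s_{v|(t-1)}$. As $u^-\le v|(t-1)$, this term is at least $-1$.

Now suppose $u_t=v_t$. If $u=v|t$, then $t<m$. In that case $\ell_k(z_u)$ equals $1$ for $t=1$ and $0$ for $t\ge2$. If $u\ne v|t$, then $t\ge2$ and $u^-<v|(t-1)$. Hence $s_{u^-}\le s_{v|(t-1)}/M$. ∎

**Example 1.** Let $T=1$ and $m=2$. The word $(i,j)$ pairs $z_i=sM^i$ with $z_{ij}=-sM^i$. Once $i\ge2$, the box $B_{2,j}$ already contains old points. Their values are at least $M$ times too small to balance $z_i$, so the box has to be visited again for each $i$.

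### 4.2 Pooled Cuts with an Inexact Oracle

**Proposition 3.** For $\eta=\lambda\epsilon$ and small $\epsilon$, there is an instance on a simplex with a pooled run of $N^{T+1}$ updates in which every master solution is unique.

*Proof.* Take $m=T+1$, $A_0=\{o\}$ and $c_j=j$. Define

$$
g(a_u)=\begin{cases}z_u/W,&|u|=1,\\ z_u,&|u|\ge2,\end{cases}
\qquad g(y_j)=0,\qquad g(o)=-s\mathbf 1.
$$

For $k\le R$ and $v=v^k$, define $h_k$ on $Y$ by

$$
h_k=\begin{cases}
2\epsilon&\text{in }B_{1,v_1},\\
-\epsilon&\text{in the other active boxes},\\
0&\text{at }y_j\text{ for }j<k,\\
\nu&\text{at }y_j\text{ for }j\ge k,\\
-M\epsilon&\text{elsewhere.}
\end{cases}
$$

The values differ by at most $\nu$ within a box and by at most $(M+2)\epsilon\le2\rho$ between boxes. Thus $h_k$ is $1$-Lipschitz. Extend it by (2) and truncate it above at $2\epsilon$.

**Step 1: The oracle's answer.** At $e_k$, let the oracle return

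$$
P_k=\frac{1}{W+T+1}\Big(W\delta_{a_{v|1}}+\sum_{t=2}^{T+1}\delta_{a_{v|t}}+\delta_{y_k}\Big).
$$

By (4), $\mathbb E_{P_k}g=0$. Moreover,

$$
\phi(e_k,\mathcal A)-\mathbb E_{P_k}h_k\le2\epsilon-\mathbb E_{P_k}h_k\le\frac{3\epsilon(T+1)}{W}=\lambda\epsilon.
$$

The answer is therefore admissible. Its value is at least $3\epsilon/2$, so it causes an update.

**Step 2: The pool does not exclude $e_k$.** Suppose the earlier iterates were $e_1,\dots,e_{k-1}$. Then $A_{k-1}$ consists of $o$, the markers $y_j$ with $j<k$, and the points $a_u$ with $u$ old. We claim that

$$
h_k\le M\epsilon\,\ell_k(g)\quad\text{on }A_{k-1}.\tag{5}
$$

By Proposition 2, the right side equals $M\epsilon/W=2\epsilon$ in $B_{1,v_1}$. It is at least $-\epsilon$ in the other active boxes and at least $-M\epsilon$ at every other $a_u$. It is zero at the markers and at least $-T\epsilon$ at $o$. This proves (5). Integrating (5) against any $Q\in\mathcal P(A_{k-1})$ gives $\mathbb E_Qh_k\le0$.

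**Step 3: The master selects $e_k$.** For $2\le k\le R+1$, the distribution $\delta_{y_{k-1}}$ belongs to $\mathcal P(A_{k-1})$. Its cut is $\nu(x_1+\dots+x_{k-1})\le0$. Since the costs increase strictly and $e_k$ is feasible for the master, $e_k$ is the unique optimum. The same conclusion is immediate for $k=1$. Induction gives $R$ updates. ∎

**Remark 2 (Bound-based stopping).** Restrict $\mathcal X$ to the vertices of the simplex. Then the enhanced oracle of [13, Algorithm 3], which may add any column of reduced cost above $\epsilon/2$, also admits a run with $R$ updates.

Indeed, suppose the pool lies in $A_{k-1}$ and excludes $e_1,\dots,e_{k-1}$. By (5), the master selects $e_k$. While the restricted value is at most $\epsilon/2$, the mean reduced cost under $P_k$ is at least $\epsilon$, for every optimal restricted dual solution. No stopping test applies, and some atom of $P_k$ may be added. The call thus ends with a cut excluding $e_k$ and a pool contained in $A_k$.

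### 4.3 Pooled Cuts with an Exact Oracle

An exact oracle would reject the distributions above, because it could move more mass to $B_{1,v_1}$. We now use one moment constraint to prescribe the weights, which shortens the counter by one digit.

**Proposition 4.** For $\eta=0$ and small $\epsilon$, there is an instance on a simplex whose pooled run has $N^T$ updates. Every master solution is unique, as is the worst-case distribution in every update.

*Proof.* Take $m=T$, so that neither $z_u$ nor $\ell_k$ involves coordinate $T$. Let $A_0=\{o\}$. Choose

$$
2\epsilon\le\theta_1<\dots<\theta_{R+1}\le3\epsilon,\qquad
\mu_j=\frac{\epsilon-\nu}{\theta_{j+1}}\in(0,\tfrac12],
$$

and define

$$
g(a_u)=\begin{cases}z_u-Ts\,e_T,&|u|=1,\\ z_u+s\,e_T,&|u|\ge2,\end{cases}
\qquad g(y_j)=\mu_js\,e_T,\qquad g(o)=-s\,e_T.
$$

For $v=v^k$, put $S_k=\{a_{v|1},\dots,a_{v|T},y_k\}$. Define $r_k$ on $Y$ by

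$$
r_k=\begin{cases}
0&\text{on }S_k,\\
\nu&\text{at the other points of the active boxes and of }B_*,\\
\epsilon+\theta_k&\text{at }o,\\
\rho&\text{elsewhere.}
\end{cases}
$$

These values lie in $[0,\rho]$ and vary by at most $\nu$ within a box, so $r_k$ is $\frac12$-Lipschitz. Its extension (2) is nonnegative and vanishes exactly on $S_k$. The loss

$$
h_k=\epsilon-r_k+\frac1{2T}\mathbf 1^\top g
$$

is $1$-Lipschitz.

**Step 1: The oracle's answer.** Every $P\in\mathcal P(\mathcal A)$ satisfies $\mathbb E_Ph_k\le\epsilon$. Equality holds exactly when $P$ is supported on $S_k$ and $\mathbb E_Pg=0$. The first $T-1$ of these equations give all points $a_{v|t}$ a common weight $p$. The last gives $y_k$ the weight $p/\mu_k$. Hence the maximizer is unique, has support $S_k$, and has value $\epsilon$.

**Step 2: The pool does not exclude $e_k$.** If the earlier iterates were $e_1,\dots,e_{k-1}$, then $A_{k-1}$ has the same description as in Proposition 3. We claim that

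$$
r_k+\frac{\theta_k}{s}g_T+4T\epsilon\,\ell_k(g)\ge\epsilon\quad\text{on }A_{k-1}.\tag{6}
$$

The definitions and Proposition 2 give the following lower bounds on the left side.

| Point of $A_{k-1}$ | Lower bound |
|---|---|
| $o$ | $(\epsilon+\theta_k)-\theta_k$ |
| $y_j$ with $j<k$ | $\nu+(\epsilon-\nu)\theta_k/\theta_{j+1}$ |
| $a_u$ in $B_{1,v_1}$ | $-3T\epsilon+4T\epsilon$ |
| $a_u$ in another active box | $2\epsilon-4T\epsilon/M$ |
| $a_u$ in an inactive box | $\rho-7T\epsilon$ |

Each bound is at least $\epsilon$, which proves (6). Every $Q\in\mathcal P(A_{k-1})$ therefore has $\mathbb E_Qr_k\ge\epsilon$, and hence $\mathbb E_Qh_k\le0$.

**Step 3: The master selects $e_k$.** For $i\in[R]$, the distribution

$$
Q_i=\frac{\delta_{y_i}+\mu_i\delta_o}{1+\mu_i}
$$

has $\mathbb E_{Q_i}g=0$. Put $C_{ij}=\mathbb E_{Q_i}h_j$. Then $C_{i,R+1}=0$, and for $j\le R$,

$$
(1+\mu_i)C_{ij}=\epsilon-r_j(y_i)-(\epsilon-\nu)\frac{\theta_j}{\theta_{i+1}}.
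$$

Here $r_j(y_i)\le\nu$, with equality for $j\ne i$. It follows that $C_{ij}>0$ for $j\le i$, that $C_{i,i+1}=0$, and that $C_{ij}\ge-1$ always. Set

$$
\kappa=\min_{j\le i\le R}C_{ij},\qquad \Lambda=2+1/\kappa,\qquad c_j=\Lambda^j.
$$

For $2\le k\le R+1$, we have $Q_{k-1}\in\mathcal P(A_{k-1})$. Every feasible solution of the master thus satisfies

$$
c^\top x\ge\sum_j\Big(\Lambda^j+\frac{\Lambda^k}{\kappa}C_{k-1,j}\Big)x_j.
$$

The coefficient of $x_k$ is $\Lambda^k$. The coefficients exceed $\Lambda^k$ for $j<k$ and are at least $2\Lambda^k$ for $j>k$. Since $e_k$ is feasible for the master, it is the unique optimum. This is immediate for $k=1$, and induction completes the proof. ∎

Exact answers are admissible for every $\eta\ge0$, so Proposition 4 gives the lower bound in Theorem 1(iii).

### 4.4 Strictly Feasible Initial Pools

**Proposition 5.** For $\eta=0$ and small $\epsilon$, there are instances with finite $\mathcal X$ and $\operatorname{mar}(A_0)\ge1/2$ on which (a) fixed and blockwise cuts need $N^{T+1}$ updates, and (b) pooled cuts need $N$ updates.

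*Proof.* Let $\mathcal X$ be the vertex set of the simplex, with increasing costs, and let $A_0=\{\mathbf 1\}$. Choose one point $b_{t,i}$ in each box $B_{t,i}$.

(a) Set $g(b_{t,i})=\rho e_t$ for $t\le T$, $g(b_{T+1,i})=-\rho\mathbf 1$, and $g(\mathbf 1)=-\frac12\mathbf 1$. This map is $1$-Lipschitz, and we extend it as before. For each $v\in[N]^{T+1}$, put $S_v=\{b_{t,v_t}:t\in[T+1]\}$ and introduce a decision with loss

$$
h_v=\epsilon-\tfrac12\operatorname{dist}(\cdot,S_v)+\frac1{2T}\mathbf 1^\top g.
$$

Its unique worst-case distribution is uniform on $S_v$ and has value $\epsilon$. Also, $h_v(\mathbf 1)<0$.

Let $v'\ne v$, say $v'_j\ne v_j$, and let $Q\in\mathcal P(S_{v'})$ have weights $q_t$. Feasibility means $q_t\le q_{T+1}$ for all $t$, so $q_{T+1}\ge1/(T+1)$. Therefore

$$
\epsilon-\mathbb E_Qh_v\ge\rho q_j+\frac\rho{2T}\sum_{t\le T}(q_{T+1}-q_t)\ge\frac{\rho\,q_{T+1}}{2T}\ge\epsilon.
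$$

Each update thus excludes only the current decision, and all $N^{T+1}$ decisions are visited.

(b) Take $g\equiv-\mathbf 1$ and $h_i(a)=\epsilon-\|a-b_{1,i}\|$ for $i\in[N]$. At $e_i$ the oracle returns $\delta_{b_{1,i}}$, and this point excludes only $e_i$. ∎

## 5 Matching Upper Bounds

Assumption 1 holds throughout this section. A *grid of mesh $\alpha$* is a partition of $[0,1]^d$ into $\lceil1/\alpha\rceil^d$ cells of diameter at most $\alpha$.

### 5.1 Pools with a Positive Margin

The first result is the standard bound on Lagrange multipliers.

**Proposition 6.** Let $S\subseteq\mathcal A$ be compact with $\operatorname{mar}(S)\ge\sigma>0$, and let $x\in\mathcal X$. There is $\beta\ge0$ with $\|\beta\|_1\le1/\sigma$ such that $f(\cdot,x)\le\phi(x,S)+\beta^\top g$ on $S$.

*Proof.* See Appendix A.1.

**Proposition 7.** Once the pool has margin at least $\sigma\in(0,1]$, pooled cuts perform at most $\lceil4/(\sigma\epsilon)\rceil^d$ further updates.

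*Proof.* At a later update $k$, apply Proposition 6 to $x^k$ and $A_{k-1}$. The reduced cost

$$
\pi_k=h_k-\phi(x^k,A_{k-1})-\beta^\top g\tag{7}
$$

is nonpositive on $A_{k-1}$ and is $(2/\sigma)$-Lipschitz. Since $\phi(x^k,A_{k-1})\le0$ and $\mathbb E_{P_k}g\le0$, we have $\mathbb E_{P_k}\pi_k>\epsilon/2$. Some atom of $P_k$ is therefore at distance greater than $\sigma\epsilon/4$ from $A_{k-1}$. It lies in a previously empty cell of a grid of that mesh. ∎

### 5.2 A Bound for All Three Cuts

For update $k$, apply Proposition 6 to $x^k$ and the whole sample space, and call the multiplier $\beta^k$. Put $L=1+1/\bar\sigma$. The function

$$
r_k=\phi(x^k,\mathcal A)+(\beta^k)^\top g-h_k
$$

is $L$-Lipschitz and takes values in $[0,L]$. The suboptimality of $Q\in\mathcal P(\mathcal A)$ is

$$
\Delta_k(Q):=\phi(x^k,\mathcal A)-\mathbb E_Qh_k=\mathbb E_Qr_k+(\beta^k)^\top w(Q).\tag{8}
$$

For fixed cuts, let $\bar P_k=P_k$. For the other cuts, let $\bar P_k$ be a basic maximizer of $\mathbb E_Qh_k$ over $\mathcal P(S_k)$. In either case $\bar P_k$ is enforced by all later master problems, and

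$$
\Delta_k(\bar P_k)\le\eta,\qquad
\Delta_k(Q)>\Delta_k(\bar P_k)+\epsilon/2\quad\text{for all }Q\in\mathcal Q_{k-1}.\tag{9}
$$

Set $\alpha=\epsilon/(4(T+2)L)$. We label the entries of $\bar P_k$, locating atoms of small weight less precisely.

- An atom of weight $p\le\alpha$ receives the label $*$.
- An atom of weight $p>\alpha$ receives the integer $i\ge0$ with $(2/3)^{i+1}<p\le(2/3)^i$, together with its cell in a fixed grid of mesh $\alpha(3/2)^i$.
- A positive slack $w_t$ receives the label $(t,\lceil w_t/\alpha\rceil)$.

Summing a geometric series, entries of size at most $\xi$ can receive at most

$$
1+3(3\xi/\alpha)^d+T\lceil\xi/\alpha\rceil=O\big(1+(\xi/\epsilon)^d\big)\tag{10}
$$

different labels. The *type* of an update is the multiset of its labels.

**Proposition 8.** For each of the three cuts and every $\eta\le\epsilon/2$, distinct updates have distinct types. In particular, there are $O(\epsilon^{-d(T+1)})$ updates.

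*Proof.* Suppose updates $j<k$ have the same type. Match each atom $a'$ of $\bar P_j$, of weight $p'$, with an equally labelled atom $a$ of $\bar P_k$, of weight $p$. For the label $*$, we have $p'r_k(a')\le L\alpha$. For the other labels, $p'\le\frac32p$ and $p'\|a-a'\|\le\alpha$. In both cases,

$$
p'r_k(a')\le\tfrac32p\,r_k(a)+L\alpha.
$$

The slack labels give $w(\bar P_j)\le w(\bar P_k)+\alpha\mathbf 1$. By (8),

$$
\Delta_k(\bar P_j)\le\tfrac32\Delta_k(\bar P_k)+(T+2)L\alpha\le\Delta_k(\bar P_k)+\eta/2+\epsilon/4.
$$

This contradicts (9). Finally, a type has at most $T+1$ labels, and (10) with $\xi=1$ gives $O(\epsilon^{-d})$ choices for each. ∎

### 5.3 Pooled Cuts with an Accurate Oracle

The next proof rests on a dichotomy. If a nearly optimal distribution has no small entry, then either it can be compressed to $T$ entries at little loss, or its support gives the pool a margin of order $\epsilon$.

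**Proposition 9.** For $0\le\eta\le\epsilon/2$, pooled cuts perform $O\big(\epsilon^{-dT}(1+\eta/\epsilon^2)^d\big)$ updates.

*Proof.* Put $\xi=8\eta/\epsilon$. Call update $k$ *light* if some entry of $\bar P_k$ is at most $\xi$, and *heavy* otherwise. By Proposition 8 and (10), the number of light updates satisfies the stated bound. It remains to show that there are $O(\epsilon^{-dT})$ heavy updates.

For a heavy update, let $J_k=\{t:w_t(\bar P_k)>0\}$. All terms in (8) are nonnegative, and for $Q=\bar P_k$ they sum to at most $\eta$. Hence

$$
r_k\le\epsilon/8\ \text{ on }\operatorname{supp}\bar P_k,\qquad
\sum_{t\in J_k}\beta^k_t\le\epsilon/8.\tag{11}
$$

When $\eta=0$, both left sides vanish.

**Case $T\ge2$.** Let $a_i$ be the atoms of $\bar P_k$. Maximize $\tau$ over the nonempty polytope

$$
\sum_ip_i=1,\qquad
\sum_ip_ig(a_i)+\sum_{t\in J_k}\omega_te_t+\tau\mathbf 1=0,\qquad
p,\omega,\tau\ge0.
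$$

An optimal vertex has at most $T+1$ positive components. At most $T$ of them belong to $(p,\omega)$. Otherwise their columns would form a basis of $\mathbb R^{T+1}$, and we could increase $\tau$ slightly while keeping these components positive.

Let $(p,\omega,\tau_k)$ be such a vertex, and let $P'_k$ have weights $p$. Extend $\omega$ by zero outside $J_k$. Then $w(P'_k)=\omega+\tau_k\mathbf 1$, so $P'_k\in\mathcal P(A_k)$ and $\operatorname{mar}(A_k)\ge\tau_k$.

Fix a grid of mesh $\alpha$. The *signature* of update $k$ consists of the cells that meet $\operatorname{supp}P'_k$ and the indices $t$ with $\omega_t>0$. A signature has at most $T$ members, so there are $O(\epsilon^{-dT})$ signatures.

Suppose heavy updates $j<k$ have the same signature and $\tau_j\le\alpha$. Each atom of $P'_j$ is within $\alpha$ of an atom of $\bar P_k$. The slack $w_t(P'_j)$ is at most $1$ for $t\in J_k$ and equals $\tau_j$ for $t\notin J_k$. By (8) and (11),

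$$
\Delta_k(P'_j)\le(\epsilon/8+L\alpha)+(\epsilon/8+L\alpha)<\epsilon/2,
$$

which contradicts (9). Thus $O(\epsilon^{-dT})$ heavy updates have $\tau_k\le\alpha$.

After the first heavy update with $\tau_k>\alpha$, Proposition 7 allows only $O((\alpha\epsilon)^{-d})=O(\epsilon^{-2d})$ further updates. This suffices because $T\ge2$.

**Case $T=1$.** Split each cell of a grid of mesh $\alpha$ into three classes, according to whether $g$ is negative, zero or positive. We show that each heavy update adds a point in a class that the pool has not yet met.

Suppose not, and replace each atom of $\bar P_k$ by a point of $A_{k-1}$ in the same class. Signs are preserved, so the replacements support a feasible distribution $Q$. If $\mathbb E_{\bar P_k}g=0$, we can choose $Q$ with $\mathbb E_Qg=0$. Otherwise $\beta^k\le\epsilon/8$ by (11). In both cases $\beta^kw(Q)\le\epsilon/8$, and so

$$
\Delta_k(Q)\le\epsilon/4+L\alpha<\epsilon/2.
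$$

This contradicts (9). There are $O(\epsilon^{-d})$ classes, which completes the proof. ∎

## 6 Extensions

### 6.1 Bounds on the Mean

The moment functions of Section 4 depend on $\epsilon$. The same effect occurs for a single ambiguity set with linear moment functions.

**Corollary 10.** Let $1\le T<d$, let $\mathcal A=[0,1]^d$, and impose only $\mathbb E_Pa_t\le1/2$ for $t\in[T]$. For small $\epsilon$, there is an instance satisfying Assumption 1 on which BiCS, started from $A_0=\{\frac12\mathbf 1\}$, has a run with $\Omega(\epsilon^{-(d-T)(T+1)})$ updates. Started from $A_0=\{0\}$, every run on that instance has $O(\epsilon^{-d})$ updates.

*Proof.* Carry out the construction of Proposition 3 in dimension $d-T$. Map each $y\in Y\setminus\{o\}$ to $(\frac12\mathbf 1+g(y),\,y)\in[0,1]^d$, and map $o$ to the center of the cube. The functions $a_t-1/2$ reproduce the prescribed moment values, except that they vanish at the image of $o$. Inequality (5) still holds there.

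Distances between the other points do not decrease, and the center is at distance at least $1/4\ge2\rho$ from them. Hence the prescribed values of $h_k$ remain $1$-Lipschitz, and the proof of Proposition 3 applies. The last claim follows from Proposition 7, since $\operatorname{mar}(\{0\})=1/2$. ∎

For $T=\lfloor d/2\rfloor$, moving the single initial scenario from the corner to the center thus raises the worst-case exponent from at most $d$ to at least $\lfloor(d+1)^2/4\rfloor$.

### 6.2 Small Initial Margins

The counter uses exponentially small moment values. The next result quantifies how far this is necessary.

**Theorem 11.** Under Assumption 1, let $K(\epsilon,\sigma)$ be the worst-case number of BiCS updates when $\operatorname{mar}(A_0)\ge\sigma$. For $0<\sigma\le1$,

$$
K(\epsilon,\sigma)=O\big(\epsilon^{-(d+T+1)}\log(2/\sigma)\big).
$$

For small $\epsilon$ and $0<\sigma\le\epsilon^{d+2}$,

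$$
K(\epsilon,\sigma)=\Omega\big(\epsilon^{-d}\min\{\log(1/\sigma),\,\epsilon^{-dT}\}\big).
$$

*Proof.* See Appendix A.2.

When $dT>T+1$, a run of order $\epsilon^{-d(T+1)}$ therefore requires an initial margin that is zero or exponentially small in a power of $1/\epsilon$. Our lower bounds are thus compatible with the good performance reported in [13].

### 6.3 Scenario Reduction

A strictly feasible start can be replaced by one additional scenario per update.

**Proposition 12.** Suppose Assumption 1 holds, and use pooled cuts from any feasible initial pool. At each update, also add to the pool a maximizer over $\mathcal A$ of the reduced cost (7), where $\beta$ is any optimal dual multiplier of the linear program defining $\phi(x^k,A_{k-1})$. Then there are at most $\lceil5/(\bar\sigma\epsilon)\rceil^d$ updates.

*Proof.* Linear programming duality gives $\pi_k\le0$ on $A_{k-1}$. Let $\pi^*=\max_{\mathcal A}\pi_k$. Integrating against $P_k$ gives $\pi^*>\epsilon/2$. Integrating against a distribution with $\mathbb Eg\le-\bar\sigma\mathbf 1$ gives $\pi^*\ge\bar\sigma\|\beta\|_1-1$.

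The Lipschitz constant of $\pi_k$ is therefore at most $1+\|\beta\|_1\le(2+\pi^*)/\bar\sigma$. The distance from the maximizer to $A_{k-1}$ is at least

$$
\frac{\bar\sigma\pi^*}{2+\pi^*}>\frac{\bar\sigma\epsilon}{5}.
$$

Counting grid cells finishes the proof. ∎

This scenario is the first column that column generation produces when it prices by maximum reduced cost. It may receive zero weight in the final distribution, in which case the default scenario reduction of [13] discards it. On the instance of Proposition 4, keeping it lowers the number of updates from $\Theta(\epsilon^{-dT})$ to $O(\epsilon^{-d})$.

## 7 Conclusion

For Lipschitz data on compact sample spaces with strictly feasible moment inequalities, we have determined the worst-case orders of fixed, blockwise and pooled distribution cuts. Under the oracle and initialization rules of BiCS, the dominance of pooled cuts does not improve the exponent $d(T+1)$. An exact oracle lowers the exponent to $dT$. A fixed initial margin lowers it to $d$, and retaining one column of maximum reduced cost per update gives the same upper bound.

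Two gaps remain. We do not know whether Proposition 9 is sharp for $\epsilon^2\ll\eta\ll\epsilon$, and the two bounds in Theorem 11 differ in their powers of $\epsilon$.

## A Supplementary Proofs

### A.1 Proof of Proposition 6

Put $h=f(\cdot,x)$. The value $\phi(x,S)$ is the maximum of $\zeta_0$ over the points $(\zeta_0,\zeta)$ of the compact convex set $\operatorname{conv}\{(h(a),g(a)):a\in S\}$ that satisfy $\zeta\le0$. Some point of this set has $\zeta\le-\sigma\mathbf 1$. A convex program with a finite value and a strictly feasible point has a Lagrange multiplier [5, Section 8.3]. Hence there is $\beta\ge0$ with $h-\beta^\top g\le\phi(x,S)$ on $S$.

Integrate this inequality against a distribution $Q$ on $S$ with $\mathbb E_Qg\le-\sigma\mathbf 1$. Since $h$ varies by at most $1$ on $\mathcal A$,

$$
\sigma\|\beta\|_1\le\phi(x,S)-\mathbb E_Qh\le1.\qquad∎
$$

### A.2 Proof of Theorem 11

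**Lower bound.** Use the construction of Proposition 3 with $\lambda=1/2$, $s=\sigma$, and

$$
H=\min\Big\{N^T,\ \Big\lfloor\frac{\log(1/\sigma)}{(d+2)\log(2M)}\Big\rfloor\Big\}.
$$

Then $\operatorname{mar}(\{o\})=\sigma$, and $H\ge1$ when $\epsilon\le1/(2M)$. Using $2H\le2^H$ and $N\le\epsilon^{-d}$, we obtain

$$
2H\sigma M^H\le\sigma(2M)^H\le\sigma^{(d+1)/(d+2)}\le\epsilon^{d+1}\le\epsilon/N.
$$

This is condition (3). The proof of Proposition 3 now gives a run with $R=NH$ updates.

**Upper bound.** We use the determinant-doubling argument that Awerbuch and Kleinberg [1] use for barycentric spanners. At update $k$, let $\hat\beta^k$ be the multiplier of Proposition 6 for $A_{k-1}$, and let $\pi_k$ be the corresponding reduced cost (7). Write $\phi_k=\phi(x^k,A_{k-1})$, and note that $|h_k-\phi_k|\le1$ on $\mathcal A$.

Call $p\,g(a)$ a *weighted vector* of update $j$ if $a$ is an atom of $\bar P_j$ with weight $p$. For $k>j$, we have $(\hat\beta^k)^\top g\ge-1$ on $\operatorname{supp}\bar P_j$ and $\mathbb E_{\bar P_j}(\hat\beta^k)^\top g\le0$. It follows that

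$$
\big|(\hat\beta^k)^\top p\,g(a)\big|\le1.\tag{12}
$$

Maintain a $T\times T$ matrix $U$, initially $\sigma I$. Suppose an update has a weighted vector $z$ with $|(U^{-1}z)_t|>2$ for some $t$. After that update, replace column $t$ of $U$ by $z$ for one such pair, and call the update a *swap*. Each swap more than doubles $|\det U|$, which never exceeds $T!$. There are therefore at most $\log_2(T!/\sigma^T)$ swaps.

Consider consecutive updates without a swap. They share a matrix $U$. By (12) and $\|\hat\beta^k\|_1\le1/\sigma$, each of them satisfies $\|U^\top\hat\beta^k\|\le1$. Since $\mathbb E_{\bar P_k}\pi_k>\epsilon/2$, some atom $a^k$ of $\bar P_k$, with weight $p_k$, satisfies

$$
p_k\pi_k(a^k)>\frac{\epsilon}{2(T+1)}.
$$

Put $\zeta^k=U^{-1}p_kg(a^k)\in[-2,2]^T$. For an earlier update $j$ in the same stretch, $p_j\pi_k(a^j)\le0$. For $i\in\{j,k\}$,

$$
p_i\pi_k(a^i)=p_i\big(h_k(a^i)-\phi_k\big)-(U^\top\hat\beta^k)^\top\zeta^i.
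$$

Subtracting the two expressions gives

$$
|p_k-p_j|+\|a^k-a^j\|+\|\zeta^k-\zeta^j\|_1>\frac{\epsilon}{2(T+1)}.
$$

The triples $(p_k,a^k,\zeta^k)$ are thus separated points of $[0,1]^{d+1}\times[-2,2]^T$. Each stretch has $O(\epsilon^{-(d+T+1)})$ updates, and there are $O(\log(2/\sigma))$ stretches and swaps. ∎

## References

[1] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1):97–114, 2008.

[2] G. Chen, S. Fattahi, and S. Shafiee. Oracle-based distributionally robust optimization under optimal transport ambiguity sets. arXiv:2608.03075, 2026.

[3] V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, pages 159–175. Academic Press, 1972.

[4] D. Kuhn, S. Shafiee, and W. Wiesemann. Distributionally robust optimization. arXiv:2411.02549, 2024.

[5] D. G. Luenberger. *Optimization by Vector Space Methods*. Wiley, 1969.

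[6] Y. Liu, A. Pichler, and H. Xu. Discrete approximation and quantification in distributionally robust optimization. *Mathematics of Operations Research*, 44(1):19–37, 2019.

[7] Z. Lu and B. Zeng. Two-stage distributionally robust optimization: Intuitive understanding and algorithm development from the primal perspective. Preprint, 2024.

[8] F. Luo and S. Mehrotra. Decomposition algorithm for distributionally robust optimization using Wasserstein metric with an application to a class of regression models. *European Journal of Operational Research*, 278(1):20–35, 2019.

[9] E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40(12):837–842, 1934.

[10] S. Mehrotra and D. Papp. A cutting surface algorithm for semi-infinite convex programming with an application to moment robust optimization. *SIAM Journal on Optimization*, 24(4):1670–1697, 2014.

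[11] A. Mutapcic and S. Boyd. Cutting-set methods for robust convex optimization with pessimizing oracles. *Optimization Methods and Software*, 24(3):381–406, 2009.

[12] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[13] Y. Tian and B. Zeng. A primal perspective on distributionally robust optimization: An investigation on modeling and solution strategies. arXiv:2608.04123, 2026.

[14] H. Xu, Y. Liu, and H. Sun. Distributionally robust optimization with matrix moment constraints: Lagrange duality and cutting plane methods. *Mathematical Programming*, 169(2):489–529, 2018.

[15] B. Zeng and L. Zhao. Solving two-stage robust optimization problems using a column-and-constraint generation method. *Operations Research Letters*, 41(5):457–461, 2013.

[16] S. Zhang and X. A. Sun. On distributionally robust multistage convex optimization: New algorithms and complexity analysis. arXiv:2010.06759, 2020.
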